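# Suboptimal Limits of Policy Iteration for Entropy-Regularized Drift Control: A Sharp Test on the Action Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the policy iteration algorithm (PIA) for discounted, entropy-regularized control of the drift of a uniformly elliptic diffusion, with data that are bounded and Lipschitz in the state. We ask when it reaches the optimal value from every admissible initial guess, meaning one whose Gibbs policy has a finite value. The answer is an integral test, which involves only the action space and the class of functions through which the drift depends on the action. If the test holds, the optimality gap decays geometrically at every state. If it fails, there is a model with zero reward, constant volatility and a small drift, smooth in the state, for which the PIA has a strictly suboptimal fixed point. This fixed point is unbounded, and it attracts all its smooth perturbations with bounded gradient. For drifts that are Lipschitz in the action, the test is equivalent to an isoperimetric condition on the action space. A lower bound $m(R)$ on the volume of balls suffices when $\int_0^1\ln\ln(1/m(R))\,dR<\infty$, and planar examples show that this criterion is optimal.

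**MSC (2020):** 93E20, 49L20, 94A17

**Keywords:** policy iteration, entropy regularization, suboptimal fixed point, uniform cone condition, integral test.

## 1 Introduction

A policy iteration algorithm (PIA) alternates between evaluating a policy and replacing it with the one that is greedy for the computed value. Since the values increase, they have a limit, and the issue is whether that limit is optimal. In the entropy-regularized framework of Wang, Zariphopoulou and Zhou [12], a policy assigns to each state a density on the action space $U$, and greedy policies are Gibbs densities.

Huang, Wang and Zhou [6] prove that the limit is optimal for discounted drift control with bounded, sufficiently smooth data and a uniformly elliptic diffusion. Their initial guess is bounded, together with its gradient. They also assume that the data are Lipschitz in the action and that $U$ satisfies a *uniform cone condition*. Under these two hypotheses, the entropy of a Gibbs density grows only logarithmically in the gradient of the value function [6, Corollary 4.2].

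This theorem has been extended in several directions. Ma, Wang and Zhang [8] start from a constant guess, need only measurability in the action, and obtain a super-exponential rate for large discount rates. Tran, Wang and Zhang [11] allow either unbounded coefficients or a small control in the diffusion. General controlled diffusions are treated by Miao [9] on a finite horizon and by Wang and Zhou [13] on an infinite horizon. The latter replace the cone condition with a polynomial lower bound on the volume of balls in $U$. In view of [8], one might suspect that for drift control the geometry of $U$ matters only to the method of proof.

These infinite-horizon results, however, concern bounded or polynomially growing value functions. The entropy penalty is unbounded even when the reward is bounded, so an admissible policy may have a value outside these classes. The PIA is still well defined and monotone when started from such a policy (Proposition 2.1). Does it still find the optimum?

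We show that the answer depends on the action space, and we determine the dependence exactly. Suppose that the drift, as a function of the action, is bounded in a normed space $\mathcal F$, such as the bounded Lipschitz functions on $U$. Let $\mathcal E(t)$ be the supremum of the relative entropies of the densities proportional to $e^f$ with $\|f\|_{\mathcal F}\le t$. The deciding condition is
$$\int_1^\infty \frac{\mathcal E(t)}{t^2}\,dt<\infty .$$
When it holds, every uniformly elliptic drift-control model of this kind, with data bounded and Lipschitz in the state, satisfies
$$V^*(x)-v^n(x)\le C\theta^n\big(1+V^*(x)-v^1(x)\big),\qquad \theta<1,$$
for all admissible initial guesses and all $x$ (Theorem 3.1). Here $V^*$ is the optimal value and $v^n$ is the $n$th iterate.

Our main result is the converse, Theorem 4.1. Whenever the integral diverges, we construct a model with an admissible policy that is greedy for its own value and yet is suboptimal at every state. Its value $v^\flat$ attracts the translate by $v^\flat$ of the entire class of initial guesses used in [6]. The discount rate and the entropy weight are arbitrary. A wrong limit does require an initial guess with unbounded gradient (Remark 3.1). Among the bounded guesses of [6], the same model shows that the estimate above fails, with $C\theta^n$ replaced by any null sequence.

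Section 5 translates the test into geometry and finds how far each of the two hypotheses of [6] on the action can be relaxed. For Lipschitz drifts, it is enough that balls of radius $R$ in $U$ have volume at least $\exp(-\exp(R^{-a}))$ for some $a<1$, and $a=1$ is not enough. Under the cone condition, the modulus of continuity $(\ln\ln(1/R))^{-a}$ in the action is enough exactly when $a>1$. For drifts that are affine in a bounded action, the test always holds for scalar actions, but it fails on a star-shaped planar domain.

Suboptimal limits of policy iteration are known in other settings. Bertsekas [2] analyzes undiscounted problems with nonnegative costs, and Arapostathis [1] discusses non-unique solutions and equilibria of the PIA in ergodic control. Our example is discounted and uniformly elliptic, and its reward is zero, so the failure comes from the regularizing term alone. We know of no earlier example of this kind, nor of a necessary condition on the action space.

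Section 2 sets up the problem. Section 3 proves convergence under the test, Section 4 builds the suboptimal attractor, and Section 5 determines which action spaces pass the test.

### 1.1 Notation

Throughout, $U\subset\mathbb R^\ell$ is a Borel set with $0<\operatorname{Leb}(U)<\infty$, and $\mu$ is the uniform probability on $U$. We write $\mathcal P(U)$ for the probabilities $\varpi\ll\mu$ and $D_{KL}$ for relative entropy. For bounded Borel $f:U\to\mathbb R$, set
$$\Lambda(f):=\ln\int_U e^f d\mu,\qquad \mu_f:=e^{f-\Lambda(f)}\mu,\qquad \operatorname{Ent}(f):=D_{KL}(\mu_f\|\mu).$$
Then $|\Lambda(f)-\Lambda(g)|\le\|f-g\|_\infty$ and $0\le\operatorname{Ent}(f)\le2\|f\|_\infty$. The Gibbs identity reads
$$D_{KL}(\varpi\|\mu)-\int_U f\,d\varpi=-\Lambda(f)+D_{KL}(\varpi\|\mu_f).\tag{1.1}$$
The open ball of radius $R$ about $x$ is $B_R(x)$. Membership in $C^1$ or $C^2$ imposes no bound at infinity.

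## 2 The Model and Preliminaries

Fix a normed space $\mathcal F$ of bounded Borel functions on $U$ such that $\|f\|_\infty\le\|f\|_{\mathcal F}$. An *$\mathcal F$-model* consists of a discount rate $\rho>0$, an entropy weight $\lambda>0$, and Borel functions $b:\mathbb R^d\times U\to\mathbb R^d$, $r:\mathbb R^d\times U\to\mathbb R$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times\bar d}$ that satisfy the following.

**Assumption 2.1.** The functions $b,r,\sigma$ are bounded, and Lipschitz in $x$ uniformly in $u$. There are $\eta_0,\Theta>0$ such that, for all $x,\xi\in\mathbb R^d$, we have $\xi\cdot b(x,\cdot)\in\mathcal F$ and
$$|\sigma(x)^{\top}\xi|^2\ge\eta_0|\xi|^2,\qquad \|\xi\cdot b(x,\cdot)\|_{\mathcal F}\le\Theta|\xi| .$$

In particular, $|b|\le\Theta$. For $\varpi\in\mathcal P(U)$, define $b^\varpi(x):=\int_U b(x,u)\varpi(du)$ and
$$L^\varpi w:=b^\varpi\cdot\nabla w+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2w),\qquad c(x,\varpi):=\|r\|_\infty-\int_U r(x,u)\varpi(du)+\lambda D_{KL}(\varpi\|\mu)\ge0 .$$
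A relaxed control is a progressively measurable $\mathcal P(U)$-valued process $\pi$. Its state and cost are
$$dX_t=b^{\pi_t}(X_t)\,dt+\sigma(X_t)\,dW_t,\quad X_0=x,\qquad J^\pi(x):=\mathbb E_x\int_0^\infty e^{-\rho t}c(X_t,\pi_t)\,dt ,$$
where $W$ is a Brownian motion. The value used in [6], namely the expected discounted reward plus $\lambda$ times the entropy, is
$$V^\pi=\bar V-J^\pi,\qquad \bar V:=\big(\|r\|_\infty+\lambda\ln\operatorname{Leb}(U)\big)/\rho .$$
As in [6], a control is *admissible* if its value is finite everywhere, and $V^*$ is the supremum of $V^\pi$ over admissible controls. We set $J^*:=\bar V-V^*$.

### 2.1 The Algorithm and the Entropy Test

Let $\Gamma(x,y):=\mu_f$ with $f=(b(x,\cdot)\cdot y+r(x,\cdot))/\lambda$. By (1.1),
$$\Gamma(x,y)\ \text{ minimizes }\ \varpi\mapsto c(x,\varpi)-b^\varpi(x)\cdot y.\tag{2.1}$$
A *Gibbs policy* is a feedback control $\pi(x)=\Gamma(x,p(x))$ with $p$ locally Lipschitz. Its drift $b^\pi$ is bounded and locally Lipschitz, so the state equation has a unique strong solution. Its running cost $c^\pi(x):=c(x,\pi(x))$ is also locally Lipschitz. We write $L^\pi$ for its generator.

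An *initial guess* is a function $v^0\in C^1(\mathbb R^d)$ with locally Lipschitz gradient. The PIA is
$$\pi^n(x):=\Gamma(x,\nabla v^{n-1}(x)),\qquad v^n:=V^{\pi^n},\qquad n\ge1.\tag{2.2}$$
We call $v^0$ *admissible* if $\pi^1$ is admissible, and a *fixed point* if in addition $v^1=v^0$. Every initial guess with bounded gradient is admissible, because $c^{\pi^1}$ is then bounded.

Define the nondecreasing function
$$\mathcal E(t):=\sup\{\operatorname{Ent}(f):f\in\mathcal F,\ \|f\|_{\mathcal F}\le t\}\le 2t .$$
We say that $(U,\mathcal F)$ *passes the entropy test* if
$$\int_1^\infty\frac{\mathcal E(t)}{t^2}\,dt<\infty.\tag{2.3}$$

### 2.2 Basic Facts

**Lemma 2.1.** *Let $f,g$ be bounded Borel functions on $U$.*

*(i) The map $t\mapsto\operatorname{Ent}(tf)$ is nondecreasing on $[0,\infty)$, and $\int_1^\infty\operatorname{Ent}(tf)t^{-2}dt\le2\|f\|_\infty$.*

*(ii) If $\|g\|_\infty\le a$, then $D_{KL}(\mu_{f+g}\|\mu_f)\le2a$ and $\operatorname{Ent}(f+g)\le e^{2a}(\operatorname{Ent}(f)+1)+2a$.*

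*(iii) If $\mu(S)>0$, then $\operatorname{Ent}(f)\ge\mu_f(S)\ln(1/\mu(S))-\ln2$.*

*Proof.* (i) The function $\phi(t):=\Lambda(tf)$ is convex, and $\operatorname{Ent}(tf)=t\phi'-\phi$. This has derivative $t\phi''\ge0$. Moreover, $\operatorname{Ent}(tf)/t^2=(\phi/t)'$ and $|\phi/t|\le\|f\|_\infty$.

(ii) Let $h$ and $\tilde h$ be the $\mu$-densities of $\mu_f$ and $\mu_{f+g}$. Then $\tilde h\le e^{2a}h$, which gives the first bound. It also gives $\int\tilde h\ln\tilde h\,d\mu\le2a+e^{2a}\int h(\ln h)^+d\mu$. The second bound follows because $h(\ln h)^-\le1$.

(iii) Apply (1.1) to $\varpi=\mu_f$ and the function $\ln(1/\mu(S))1_S$, at which $\Lambda$ is at most $\ln2$. ∎

**Remark 2.1.** By (i), the integral in (2.3) converges along each fixed ray of $\mathcal F$. The test can therefore fail only if the directions of large entropy keep changing with $t$. In Section 4, the state variable will supply these changes of direction.

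The next lemma evaluates a Gibbs policy without any growth condition.

**Lemma 2.2.** *Let $\pi$ be a Gibbs policy in an $\mathcal F$-model.*

*(i) If $w\in C^2$, $w\ge0$ and $(\rho-L^\pi)w\ge g\ge0$ with $g$ Borel, then $\mathbb E_x\int_0^\infty e^{-\rho t}g(X_t)dt\le w(x)$.*

*(ii) If $\pi$ is admissible, then $J^\pi\in C^2$ and $(\rho-L^\pi)J^\pi=c^\pi$.*

*Proof.* For (i), apply Itô's formula up to a localizing sequence, drop the nonnegative terminal term, and use monotone convergence.

For (ii), let $J_R$ be the classical solution of $(\rho-L^\pi)J_R=c^\pi$ in $B_R(0)$ with zero boundary values [5, Theorem 6.14]. By Itô's formula, $J_R$ is the expected discounted cost up to the exit time of the ball. Hence $J_R\uparrow J^\pi$. For $R'>R$, the difference $J_{R'}-J_R$ is a nonnegative solution of the homogeneous equation in $B_R(0)$. On each fixed ball, Harnack's inequality [5, Corollary 9.25] bounds it by a constant times its value at the origin, and this value tends to $0$ as $R\to\infty$. By the interior Schauder estimate [5, Corollary 6.3], $J_R$ then converges in $C^2$ on compact sets. ∎

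Write $J_n,L_n,b_n,c_n$ for the objects associated with $\pi^n$, and set $w_n:=J_n-J_{n+1}$. As in [11, 13], the previous iterate serves as a barrier for the next one.

**Proposition 2.1.** *In an $\mathcal F$-model, let $v^0$ be admissible. Then every $\pi^n$ is an admissible Gibbs policy. For $n\ge1$,*
$$(\rho-L_{n+1})J_n\ge c_{n+1},\qquad w_n\ge0,\qquad(\rho-L_{n+1})w_n\ge0,\tag{2.4}$$
*and for every $\varpi\in\mathcal P(U)$,*
$$(\rho-L^\varpi)J_{n+1}\le c(\cdot,\varpi)+2\Theta|\nabla w_n|.\tag{2.5}$$

*Proof.* Suppose that $\pi^n$ is an admissible Gibbs policy. Then $J_n\in C^2$, so $\pi^{n+1}$ is a Gibbs policy. By (2.1),
$$c_{n+1}+b_{n+1}\cdot\nabla J_n\le c(\cdot,\varpi)+b^\varpi\cdot\nabla J_n .\tag{2.6}$$
Taking $\varpi=\pi^n(x)$ gives the first inequality in (2.4). Lemma 2.2(i) then gives $J_{n+1}\le J_n<\infty$, and Lemma 2.2(ii) gives the third inequality. Finally,
$$(\rho-L^\varpi)J_{n+1}=c_{n+1}+(b_{n+1}-b^\varpi)\cdot(\nabla J_n-\nabla w_n),$$
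so (2.5) follows from (2.6). ∎

## 3 Convergence under the Entropy Test

Fix an $\mathcal F$-model and an admissible initial guess. We first show that, under (2.3), the limit of $J_n$ is bounded however fast $J_1$ grows. We then show that a bounded limit is optimal.

### 3.1 A Weak-Type Bound for the Entropy Cost

The entropy of $\pi^{n+1}$ is governed by $|\nabla J_n|$. We estimate the distribution of this gradient along the paths of the new policy. The following lemma is a version of Burkholder's weak-type inequality for the square function [4].

**Lemma 3.1.** *Let $\pi$ be a Gibbs policy, and let $w\in C^2$ satisfy $w\ge0$ and $(\rho-L^\pi)w\ge0$. Then the probability measure $\nu_x(S):=\rho\,\mathbb E_x\int_0^\infty e^{-\rho s}1_S(X_s)ds$ satisfies*
$$\nu_x(|\nabla w|>t)\le2\sqrt{2\rho/\eta_0}\;\frac{w(x)}t,\qquad t>0 .$$

*Proof.* Set $a:=t\sqrt{\eta_0/(2\rho)}$, $z:=w/a$ and $\phi:=a(1-e^{-z})$, so that $0\le\phi\le w$. By the chain rule,
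$$\begin{aligned}(\rho-L^\pi)\phi&=e^{-z}(\rho-L^\pi)w+\rho a\big(1-(1+z)e^{-z}\big)+\frac{e^{-z}}{2a}|\sigma^\top\nabla w|^2\\&\ge\rho a\Big(1-(1+z)e^{-z}+e^{-z}\frac{|\nabla w|^2}{t^2}\Big).\end{aligned}$$
The last expression is nonnegative. Where $|\nabla w|>t$, it is at least $\rho a(1-ze^{-z})\ge\rho a/2$. Lemma 2.2(i) now gives $\frac a2\nu_x(|\nabla w|>t)\le w(x)$. ∎

**Proposition 3.1.** *Assume (2.3). There is $C_0$, depending only on $\rho,\lambda,\eta_0,\Theta,\|r\|_\infty$ and $\mathcal E$, such that*
$$J_n(x)\le C_0+2^{1-n}J_1(x),\qquad n\ge1,\ x\in\mathbb R^d.\tag{3.1}$$

*Proof.* All constants below depend only on the listed quantities. Put $T:=\Theta|\nabla J_n|/\lambda$. Lemma 2.1(ii), with $f=-b\cdot\nabla J_n/\lambda$ and $g=r/\lambda$, gives $c_{n+1}\le C_1(1+\mathcal E(T))$.

By (2.4), Lemma 3.1 applies to $w=J_n$ and $\pi=\pi^{n+1}$. Thus $\nu_x(T>t)\le s/t$, where $s:=1+C_2J_n(x)$. In other words, $T$ is stochastically dominated by the law with density $st^{-2}1_{\{t>s\}}$. Since $\mathcal E$ is nondecreasing,
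$$\rho J_{n+1}(x)=\int c_{n+1}\,d\nu_x\le C_1\Big(1+s\int_s^\infty\frac{\mathcal E(t)}{t^2}dt\Big).$$
By (2.3), the last integral is bounded for $s\ge1$ and tends to $0$ as $s\to\infty$. Hence $J_{n+1}(x)\le\frac12C_0+\frac12J_n(x)$ for a suitable $C_0$. Iterating gives (3.1). ∎

### 3.2 Identifying the Limit

To compare different controls, we use small powers of positive supersolutions, a device familiar from Moser's work [10]. Set
$$\gamma:=\min\Big\{\frac12,\frac{\rho\eta_0}{32\Theta^2}\Big\}.$$

**Lemma 3.2.** *Let $w\in C^2$ be positive, with $(\rho-L^\pi)w\ge0$ for some Gibbs policy $\pi$. Then, for every $\varpi\in\mathcal P(U)$,*
$$(\rho-L^\varpi)w^\gamma\ge2\gamma\Theta\,w^{\gamma-1}|\nabla w| .$$

*Proof.* We have $(\rho-L^\varpi)w\ge-2\Theta|\nabla w|$. With $z:=|\nabla w|/w$, the chain rule gives
$$(\rho-L^\varpi)w^\gamma\ge w^\gamma\big(-2\gamma\Theta z+(1-\gamma)\rho+\tfrac12\gamma(1-\gamma)\eta_0z^2\big).$$
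The last two terms sum to at least $\frac\rho2+\frac{\gamma\eta_0}4z^2\ge\sqrt{\rho\gamma\eta_0/2}\,z\ge4\gamma\Theta z$. ∎

**Theorem 3.1.** *Suppose that $(U,\mathcal F)$ passes the entropy test. For every $\mathcal F$-model, there are $C>0$ and $\theta\in(0,1)$ such that, for every admissible initial guess,*
$$0\le V^*(x)-v^n(x)\le C\theta^n\big(1+V^*(x)-v^1(x)\big),\qquad n\ge1,\ x\in\mathbb R^d.\tag{3.2}$$
*Here $\theta$ depends only on $\rho\eta_0/\Theta^2$, and $C$ depends only on the quantities listed in Proposition 3.1.*

*Proof.* **Step 1: a comparison inequality.** Fix $x$, $m\ge1$ and an admissible control $\pi$. Let $\tau_R$ be the minimum of $R$ and the exit time from $B_R(x)$. Let $\tau\le\tau_R$ be a stopping time, and suppose that $w_m(X_t)\le S$ on $[0,\tau]$ for a constant $S$. For $\delta>0$, put
$$\phi:=J_{m+1}-\gamma^{-1}(S+\delta)^{1-\gamma}(w_m+\delta)^\gamma .$$
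By (2.4), (2.5) and Lemma 3.2, we have $(\rho-L^\varpi)\phi\le c(\cdot,\varpi)$ on $\{w_m\le S\}$ for every $\varpi$. Apply Itô's formula to $\phi$, use $\phi\le J_{m+1}$, and let $\delta\downarrow0$. This gives
$$J_{m+1}(x)\le\mathbb E_x\Big[\int_0^\tau e^{-\rho t}c(X_t,\pi_t)dt+e^{-\rho\tau}J_{m+1}(X_\tau)\Big]+\gamma^{-1}S^{1-\gamma}w_m(x)^\gamma.\tag{3.3}$$

**Step 2: optimality of the limit.** By (3.1), $J_\infty:=\lim_nJ_n$ is bounded. In (3.3), take $\tau=\tau_R$ and $S=\sup_{B_R(x)}J_1$. Since $w_m(x)\to0$, dominated convergence yields
$$J_\infty(x)\le J^\pi(x)+\|J_\infty\|_\infty\,\mathbb E_xe^{-\rho\tau_R}.$$
Letting $R\to\infty$ shows that $J_\infty\le J^*$. As each $\pi^n$ is admissible, $J_\infty=J^*$.

**Step 3: the rate.** Put $e_n:=J_n-J^*=V^*-v^n$ and $h:=1+J_1$. Define
$$M_n(A):=\sup\{e_n(y):h(y)\le A\},\qquad\sup\emptyset:=0 .$$
By (3.1), $M_n(A)\le C_0+2^{1-n}A$. Choose $N\in\mathbb N$ with $2^{-\gamma N}+\gamma^{-1}N^{-\gamma}\le\frac12$. We claim that
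$$M_{n+N}(A)\le\tfrac12M_n(2^NA).\tag{3.4}$$

Let $h(x)\le A$ and $S:=M_n(2^NA)$. Since $\sum_{m\ge n}w_m(x)=e_n(x)\le S$, some $m\in\{n,\dots,n+N-1\}$ satisfies $w_m(x)\le S/N$. Run the policy $\pi^k$, where $k>m$, and let $\zeta$ be the first time that $h(X_t)\ge2^NA$. By Lemma 3.2, $e^{-\rho t}h(X_t)^\gamma$ is a supermartingale. Hence $\mathbb E_xe^{-\rho\zeta}\le2^{-\gamma N}$.

Take $\tau=\zeta\wedge\tau_R$. Up to time $\tau$, both $w_m$ and $J_{m+1}-J_k$ are at most $e_n\le S$. From (3.3), subtract the identity
$$J_k(x)=\mathbb E_x\Big[\int_0^\tau e^{-\rho t}c_k(X_t)dt+e^{-\rho\tau}J_k(X_\tau)\Big],$$
and let $R\to\infty$. We obtain
$$J_{m+1}(x)-J_k(x)\le S\big(2^{-\gamma N}+\gamma^{-1}N^{-\gamma}\big)\le S/2 .$$
Now let $k\to\infty$ and use $e_{n+N}\le e_{m+1}$. This proves (3.4).

Applying (3.4) $j$ times gives
$$M_{1+2jN}(A)\le2^{-j}M_{1+jN}(2^{jN}A)\le2^{-j}(C_0+A).$$
Take $A=h(x)\le1+C_0+e_1(x)$. Since $e_n$ is nonincreasing in $n$, (3.2) follows with $\theta=2^{-1/(2N)}$. ∎

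**Remark 3.1.** Step 2 uses (2.3) only to know that $J_\infty$ is bounded. If $\nabla v^0$ is bounded, then so is $J_1$. In that case $v^n\to V^*$ pointwise in every $\mathcal F$-model, whether or not the test holds. This is consistent with [8].

## 4 A Suboptimal Attractor

Throughout this section, suppose that $(U,\mathcal F)$ fails the entropy test. Fix any $d\ge1$ and $\rho,\lambda>0$. Put $\kappa:=\sqrt\rho$, and fix $0<\varepsilon\le\kappa/5$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[\frac14,\frac34]$, and equal to $1$ on $[\frac13,\frac23]$. With $\mathbf e_1$ the first coordinate vector, consider the model
$$\sigma=\sqrt2\,I_d,\qquad r=0,\qquad b(x,u)=-\varepsilon\sum_{k=0}^\infty\chi(x_1-k)\,g_k(u)\,\mathbf e_1,\tag{4.1}$$
where the functions $g_k$, with $\|g_k\|_{\mathcal F}\le1$, remain to be chosen.

This is an $\mathcal F$-model with $\Theta=\varepsilon$, and every $x$-derivative of $b$ is bounded. The uniform policy has zero cost, so $V^*\equiv\bar V$. Functions of $s\in\mathbb R$ will be regarded as functions on $\mathbb R^d$ through $s=x_1$.

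### 4.1 The Plan

Exponentially growing solutions of the Hamilton–Jacobi–Bellman equation exist for every action space. Ordinarily such a solution $G$ exceeds the cost of its own greedy policy, because $\mathbb E_x[e^{-\rho T}G(X_T)]$ does not tend to zero. We will make this term vanish in three steps.

1. Build $G$ one unit interval at a time, choosing $g_k$ so that the greedy policy pays nearly as much entropy as the current slope of $G$ allows (Lemma 4.1).
2. Deduce from the divergence in (2.3) that these payments account for all of $G$ (Lemma 4.2).
3. Show that this property survives bounded changes of the gradient, and that the PIA contracts such changes (Proposition 4.1).

### 4.2 Construction of the Drift

**Lemma 4.1.** *One can choose $(g_k)$ and a smooth function $G:\mathbb R\to(0,\infty)$, with $G(s)=e^{\kappa s}$ for $s\le0$ and $\kappa/2\le G'/G\le2\kappa$, so that the following holds. The policy $\pi^\flat(x):=\Gamma(x,-\nabla G(x))$ and the function $q:=c^{\pi^\flat}/G$ satisfy*
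$$(\rho-L^{\pi^\flat})G=c^{\pi^\flat}=qG,\qquad0\le q\le\rho,\qquad\int_0^\infty q(s)\,ds=\infty.\tag{4.2}$$

*Proof.* On $s\le0$ we have $b=0$, $q=0$ and $G''=\rho G$. Suppose that $G$ has been defined on $(-\infty,k]$ with the stated bounds. Put
$$t_k:=\frac{\varepsilon\kappa\,G(k)}{2\lambda},$$
and choose $g_k$ with $\|g_k\|_{\mathcal F}\le1$ and $\operatorname{Ent}(t_kg_k)\ge\frac12\mathcal E(t_k)$. Extend $G$ to $[k,k+1]$ by solving
$$G''=\rho G+\lambda\Lambda(f_s),\qquad f_s:=\frac{\varepsilon\,\chi(s-k)\,G'(s)}{\lambda}\,g_k,\tag{4.3}$$
with the given values of $G(k)$ and $G'(k)$. The right-hand side is smooth, and globally Lipschitz in $(G,G')$, so the solution exists. It joins smoothly at $k$, since $\chi$ vanishes near $0$ and $1$.

As long as $G>0$, the ratio $y:=G'/G$ satisfies $|y'-(\kappa^2-y^2)|\le\varepsilon|y|$. Thus $y'>0$ when $y=\kappa/2$, and $y'<0$ when $y=2\kappa$. So $y$ stays in $[\kappa/2,2\kappa]$ and $G$ stays positive, which completes the induction.

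By construction, $\pi^\flat=\mu_{f_s}$. By (1.1), $c^{\pi^\flat}+b^{\pi^\flat}\cdot\nabla G=-\lambda\Lambda(f_s)$, so (4.3) is the first identity in (4.2). Also, $c^{\pi^\flat}=\lambda\operatorname{Ent}(f_s)\le2\varepsilon G'\le\rho G$.

For $s\in[k+\frac13,k+\frac23]$, we have $\varepsilon G'(s)/\lambda\ge t_k$ and $G(s)\le e^{2\kappa}G(k)$. Lemma 2.1(i) therefore gives
$$q(s)\ge\frac{\lambda\mathcal E(t_k)}{2e^{2\kappa}G(k)}=\frac{\varepsilon\kappa}{4e^{2\kappa}}\cdot\frac{\mathcal E(t_k)}{t_k}.$$
Finally, $e^{\kappa/2}\le t_k/t_{k-1}\le e^{2\kappa}$, and hence
$$\infty=\int_{t_0}^\infty\frac{\mathcal E(t)}{t^2}dt\le\sum_{k\ge1}\frac{\mathcal E(t_k)}{t_{k-1}}\le e^{2\kappa}\sum_{k\ge1}\frac{\mathcal E(t_k)}{t_k}.$$
Together, the last two displays give $\int_0^\infty q=\infty$. ∎

### 4.3 Evaluation of Nearby Policies

For $A\ge1$, let $\Phi_A\in C^2(\mathbb R)$ be the solution of
$$\Phi_A''+5\kappa\Phi_A'=q/A,\qquad\Phi_A=1\ \text{on }(-\infty,0].$$
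For $s\ge0$,
$$\Phi_A'(s)=\frac1A\int_0^se^{-5\kappa(s-t)}q(t)\,dt,\qquad\Phi_A'(s)+5\kappa(\Phi_A(s)-1)=\frac1A\int_0^sq(t)\,dt .$$
By (4.2), $\Phi_A$ is nondecreasing and Lipschitz, and $\Phi_A(s)\to\infty$ as $s\to\infty$.

**Lemma 4.2.** *Let $\pi$ be a Gibbs policy such that $(\rho-L^\pi)G\ge qG/A-C$ for constants $A\ge1$ and $C\ge0$. Then*
$$(\rho-L^\pi)(G\Phi_A)\ge-C\Phi_A,\tag{4.4}$$
*and $\mathbb E_x[e^{-\rho T}G(X_T)]\to0$ as $T\to\infty$, for every $x$.*

*Proof.* Write $\Phi=\Phi_A$. We have $\Phi\ge1$, $\Phi'\ge0$ and $2G'/G+b^\pi\cdot\mathbf e_1\le5\kappa$. Therefore
$$\begin{aligned}(\rho-L^\pi)(G\Phi)&=\Phi\,(\rho-L^\pi)G-G\big[\Phi''+(2G'/G+b^\pi\cdot\mathbf e_1)\Phi'\big]\\&\ge\Phi\,(qG/A-C)-qG/A\ \ge\ -C\Phi .\end{aligned}$$
Itô's formula, localization and Fatou's lemma give, for all $T$,
$$\mathbb E_x[e^{-\rho T}(G\Phi)(X_T)]\le M:=(G\Phi)(x)+C\,\mathbb E_x\int_0^\infty e^{-\rho t}\Phi(X_t)\,dt .$$
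Here $M<\infty$, because $\Phi$ is Lipschitz and $X$ has bounded coefficients. For any $R$, monotonicity of $G$ and $\Phi$ gives $G\le G(R)+G\Phi/\Phi(R)$. Hence
$$\limsup_{T\to\infty}\mathbb E_x[e^{-\rho T}G(X_T)]\le M/\Phi(R).$$
Let $R\to\infty$. ∎

**Proposition 4.1.** *Let $\psi\in C^1(\mathbb R^d)$ have a bounded, locally Lipschitz gradient, and let $\pi(x):=\Gamma(x,-\nabla(G+\psi)(x))$. Then $\pi$ is admissible, and $\tilde\psi:=J^\pi-G$ belongs to $C^2$ and satisfies*
$$0\le\tilde\psi\le\frac{\|\nabla\psi\|_\infty}{2\kappa},\qquad\|\nabla\tilde\psi\|_\infty\le\frac12\|\nabla\psi\|_\infty .$$

*Proof.* The exponents that define $\pi(x)$ and $\pi^\flat(x)$ differ by at most $a:=\varepsilon\|\nabla\psi\|_\infty/\lambda$. Put $\beta(x):=\lambda D_{KL}(\pi(x)\|\pi^\flat(x))$. By Lemma 2.1(ii),
$$0\le\beta\le2\varepsilon\|\nabla\psi\|_\infty,\qquad qG=c^{\pi^\flat}\le e^{2a}(c^\pi+\lambda)+2\lambda a.\tag{4.5}$$
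By (1.1), $c^\pi+b^\pi\cdot\nabla G=c^{\pi^\flat}+b^{\pi^\flat}\cdot\nabla G+\beta$. Combined with (4.2), this gives
$$(\rho-L^\pi)G=c^\pi-\beta.\tag{4.6}$$
By (4.5) and (4.6), Lemma 4.2 applies with $A=e^{2a}$.

The function $G'$ grows at most exponentially, and $X$ has Gaussian tails on bounded time intervals. Thus the stochastic integral in Itô's formula for $G(X)$ is a martingale, and
$$G(x)=\mathbb E_x[e^{-\rho T}G(X_T)]+\mathbb E_x\int_0^Te^{-\rho t}(c^\pi-\beta)(X_t)\,dt .$$
Letting $T\to\infty$ shows that $\pi$ is admissible and that $\tilde\psi(x)=\mathbb E_x\int_0^\infty e^{-\rho t}\beta(X_t)dt$. Since $2\varepsilon/\rho\le1/(2\kappa)$, the first estimate follows.

By Lemma 2.2(ii) and (4.6), $\tilde\psi\in C^2$ and
$$(\rho-\Delta)\tilde\psi=\beta+b^\pi\cdot\nabla\tilde\psi .$$
The functions $\tilde\psi$, $\beta$ and $b^\pi$ are bounded. The interior $W^{2,p}$ estimate on unit balls [5, Theorem 9.11], with $p>d$, shows that $\nabla\tilde\psi$ is bounded too. We may therefore write
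$$\tilde\psi=\int_0^\infty e^{-\rho t}e^{t\Delta}\big(\beta+b^\pi\cdot\nabla\tilde\psi\big)\,dt .$$
The heat semigroup satisfies $\|\nabla e^{t\Delta}f\|_\infty\le(\pi t)^{-1/2}\|f\|_\infty$, and $\int_0^\infty e^{-\rho t}(\pi t)^{-1/2}dt=1/\kappa$; in this sentence $\pi$ is the usual constant. Hence
$$\|\nabla\tilde\psi\|_\infty\le\frac\varepsilon\kappa\big(2\|\nabla\psi\|_\infty+\|\nabla\tilde\psi\|_\infty\big).$$
As $\varepsilon/\kappa\le1/5$, the second estimate follows. ∎

### 4.4 Failure of Optimality

We can now prove the main result.

**Theorem 4.1.** *Suppose that $(U,\mathcal F)$ fails the entropy test. For any $d\ge1$, $\rho,\lambda>0$ and $0<\varepsilon\le\sqrt\rho/5$, there are an $\mathcal F$-model of the form (4.1) and a smooth unbounded function $v^\flat$ with the following properties.*

*(i) $v^\flat$ is a fixed point of the PIA, and $v^\flat<V^*$ everywhere, with $V^*(0)-v^\flat(0)=1$.*

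*(ii) Every initial guess $v^0$ for which $\nabla(v^0-v^\flat)$ is bounded is admissible, and its iterates satisfy*
$$0\le v^\flat-v^n\le2^{-n}\rho^{-1/2}\,\|\nabla(v^0-v^\flat)\|_\infty\quad\text{on }\mathbb R^d,\qquad n\ge1 .$$

*(iii) There are smooth initial guesses $v^{0,R}$, $R\in\mathbb N$, each bounded together with all its derivatives, whose iterates satisfy*
$$\lim_{R\to\infty}\big(V^*(0)-v^{n,R}(0)\big)=1\qquad\text{for every }n\ge1 .$$

*Proof.* Take $(g_k)$ and $G$ from Lemma 4.1, and set $v^\flat:=\bar V-G$. Proposition 4.1 with $\psi=0$ gives $J^{\pi^\flat}=G$. Since $V^*=\bar V$, this proves (i). For (ii), apply Proposition 4.1 repeatedly, starting from $\psi=v^\flat-v^0$.

For (iii), let $v^{0,R}$ be a smooth function of $x_1$ that equals $v^\flat$ for $x_1\le R$ and is constant for $x_1\ge R+\frac14$. It is bounded together with all its derivatives. Since $b=0$ for $R\le x_1\le R+\frac14$, the first policy equals $\pi^\flat$ on $\{x_1\le R\}$ and $\mu$ elsewhere. By (4.2), its running cost is at most $\rho G(R)$. All the costs $J_n^R:=\bar V-v^{n,R}$, $n\ge0$, depend only on $x_1$.

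Start from $x_1<R$, and let $\tau$ be the hitting time of $\{x_1=R\}$. Under $\pi^\flat$, (4.4) holds with $A=1$ and $C=0$. Therefore $\mathbb E_xe^{-\rho\tau}\le(G\Phi_1)(x)/(G\Phi_1)(R)$. Splitting the cost at $\tau$ gives, for $n\ge1$ and $x_1<R$,
$$0\le J_n^R(x)\le J_1^R(x)\le G(x)+G(R)\,\mathbb E_xe^{-\rho\tau}\le G(x)\Big(1+\frac{\Phi_1(x)}{\Phi_1(R)}\Big).\tag{4.7}$$

We show by induction on $n$ that $J_n^R\to G$ in $C^1$ on compact sets as $R\to\infty$. This is clear for $n=0$. If it holds for $n$, then $J^R_{n+1}$ solves a linear second-order ordinary differential equation whose drift and source converge locally uniformly to $b^{\pi^\flat}$ and $c^{\pi^\flat}$. By (4.7) and the equation, the functions $J_{n+1}^R$ are bounded in $C^2$ on each compact interval.

By the Arzelà–Ascoli theorem and the equation again, every subsequence has a further subsequence that converges in $C^2$ on compact sets. Its limit $K$ satisfies $(\rho-L^{\pi^\flat})K=c^{\pi^\flat}$, and (4.7) gives $0\le K\le G$. On the other hand, Lemma 2.2(i) gives $K\ge J^{\pi^\flat}=G$. So $K=G$, which completes the induction. Since $G(0)=1$, (iii) follows. ∎

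**Corollary 4.1.** *For any pair $(U,\mathcal F)$, the following are equivalent.*

*(a) The entropy test (2.3) holds.*

*(b) In every $\mathcal F$-model, $v^n\to V^*$ pointwise from every admissible initial guess.*

*(c) In every $\mathcal F$-model, every fixed point of the PIA equals $V^*$.*

*(d) For every $\mathcal F$-model, there is a sequence $a_n\to0$ such that $V^*-v^n\le a_n(1+V^*-v^1)$ on $\mathbb R^d$ for all smooth initial guesses that are bounded together with all their derivatives.*

*Proof.* By Theorem 3.1, (a) implies (b) and (d). Clearly (b) implies (c). If (a) fails, then (c) fails by Theorem 4.1(i), and (d) fails by Theorem 4.1(iii). ∎

**Remark 4.1.** When $\mathcal F$ is the space of bounded Lipschitz functions, the data (4.1) meet every hypothesis of [6, Theorem 4.1] on $b$, $r$ and $\sigma$. The bounds on the derivatives of $b$ do not depend on $\rho$, so a large discount rate does not remove the attractor. Without the entropy term, a bounded reward makes the value of every policy bounded, and the construction has no counterpart.

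## 5 Which Action Spaces Pass the Test

Put $\delta_j:=\exp(-2^j)$ for $j\ge0$, so that $\delta_{j+1}=\delta_j^2$. All our lower bounds on $\mathcal E$ come from the next lemma.

**Lemma 5.1.** *Let $I\subset\{3,4,\dots\}$. Suppose that, for each $j\in I$, some $f_j\in\mathcal F$ satisfies $\mu(f_j\ge2^{j+1})\ge\delta_j^2$ and $\mu(f_j>0)\le3\delta_j$. Then*
$$\int_1^\infty\frac{\mathcal E(t)}{t^2}dt\ge\frac18\sum_{j\in I}\frac{2^j}{\|f_j\|_{\mathcal F}} .$$

*Proof.* The integral of $e^{f_j}$ is at least $1$ over $\{f_j>0\}$ and at most $1$ over its complement. Hence $\mu_{f_j}(f_j>0)\ge\frac12$. Lemma 2.1(iii) gives
$$\operatorname{Ent}(f_j)\ge\tfrac12(2^j-\ln3)-\ln2\ge2^j/4 .$$
A sum of distinct powers of $2$ is at most twice its largest term. Thus $\mathcal E(t)\ge\frac18\sum_{j\in I}2^j1_{\{t\ge\|f_j\|_{\mathcal F}\}}$. Integrate against $t^{-2}$, noting that $\|f_j\|_{\mathcal F}\ge1$. ∎

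### 5.1 An Isoperimetric Criterion

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(1)=1$. Let $\mathcal F_\omega$ be the space of functions on $U$ with finite norm
$$\|f\|_{\mathcal F_\omega}:=\max\Big\{\|f\|_\infty,\ \sup_{u\ne u'}\frac{|f(u)-f(u')|}{\omega(|u-u'|)}\Big\}.$$
The *Lipschitz case* is $\omega(R)=R$. For Borel $S\subset U$, write $S^R:=\{u\in U:\operatorname{dist}(u,S)<R\}$, and define
$$R_j:=\inf\big\{R\in(0,1]:\ \mu(S^R)\ge\delta_j\ \text{ whenever }\ \mu(S)\ge\delta_j^2\big\},\qquad\inf\emptyset:=1 .$$
Thus $R_j$ is the distance, capped at $1$, by which a set of measure $\delta_j^2$ may have to be enlarged to reach measure $\delta_j$.

**Theorem 5.1.** *The pair $(U,\mathcal F_\omega)$ passes the entropy test if and only if $\sum_j\omega(R_j)<\infty$.*

*Proof.* **Necessity.** Let $j\ge3$ with $R_j>0$, and put $R:=R_j/2$. There is a set $S$ with $\mu(S)\ge\delta_j^2$ and $\mu(S^R)<\delta_j$. The function
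$$f_j:=2^{j+1}\Big(1-\frac{\omega(\operatorname{dist}(\cdot,S))}{\omega(R)}\Big)^+$$
satisfies the hypotheses of Lemma 5.1. Since $\omega$ is concave, and hence subadditive, $\|f_j\|_{\mathcal F_\omega}\le2^{j+1}/\omega(R)\le2^{j+2}/\omega(R_j)$. The integral in (2.3) is therefore at least $\frac1{32}\sum_{j\ge3}\omega(R_j)$.

**Sufficiency.** Suppose that the series converges. Choose $j_0$ with $R_j<1$ for $j\ge j_0$, and put
$$a_j:=\omega(R_j)+\omega(R_{j+1})+\omega(R_{j+2}).$$
Let $\|f\|_{\mathcal F_\omega}\le t$ and $h:=f-\Lambda(f)$. Since $\int e^hd\mu=1$, we have $\mu(h\ge z)\le e^{-z}$ for all $z$, and
$$\operatorname{Ent}(f)\le2+\sum_{j\ge0}H_j,\qquad H_j:=\int_{\{2^{j+1}\le h<2^{j+2}\}}he^h\,d\mu\le2^{j+2}.$$

Suppose that $j\ge j_0$ and $ta_j<2^j$. We claim that $\mu(h\ge2^{j+1})<\delta_{j+3}$. If not, enlarge this set three times, by radii slightly greater than $R_{j+2}$, $R_{j+1}$ and $R_j$. The result has measure at least $\delta_j$. On it, $h\ge z$ for some $z>2^j$, because $2^{j+1}-ta_j>2^j$. This contradicts $\mu(h\ge z)\le e^{-z}<\delta_j$.

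For such $j$, the claim gives $H_j\le2^{j+2}\delta_{j+3}/\delta_{j+2}=2^{j+2}\delta_{j+2}$, which is summable. Hence, for a constant $C$ independent of $t$,
$$\mathcal E(t)\le C+\sum_{j\ge j_0}2^{j+2}1_{\{ta_j\ge2^j\}} .$$
The integral in (2.3) is therefore at most $C+4\sum_ja_j<\infty$. ∎

### 5.2 Relaxing the Cone Condition

The cone condition of [6] and the volume condition of [13], taken for the uniform measure, give bounds of the form
$$\mu(U\cap B_R(u))\ge c\,m(R),\qquad u\in U,\ 0<R\le1,\tag{5.1}$$
with $c>0$ and $m$ a power of $R$. The optimal condition of this type is the log-log integral known from Levinson's theorem on normal families [7].

**Corollary 5.1.** *Let $m:(0,1]\to(0,1/e]$ be nondecreasing, and consider the Lipschitz case.*

*(i) If $\int_0^1\ln\ln(1/m(R))\,dR<\infty$, then every $U$ that satisfies (5.1) passes the entropy test.*

*(ii) If the integral diverges and $m(R)\le R^2$, then some bounded, simply connected open set $U\subset\mathbb R^2$ satisfies (5.1) and fails the test.*

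*Proof.* (i) Replacing $m$ by $(c\wedge1)m$ does not affect convergence of the integral, so assume that $c=1$. If $R<R_j$, then (5.1) forces $m(R)<\delta_j$. Therefore
$$\sum_jR_j=\int_0^1\#\{j:R_j>R\}\,dR\le\int_0^1\big(1+\log_2\ln(1/m(R))\big)\,dR<\infty .$$

(ii) Put $s_j:=\sup\{R\in(0,1]:m(R)\le\delta_j^2\}$. This sequence is nonincreasing, and $s_j\ge\delta_j$. Since $\#\{j:s_j\ge R\}\ge\log_2\ln(1/m(R))-1$, we have $\sum_js_j=\infty$. For $j\ge3$, set $h_j:=\frac14\min\{s_j,1/j\}\ge\delta_j/4$. By Cauchy condensation, $\sum_jh_j=\infty$.

Choose open intervals $I_3,I_4,\dots$ successively. The interval $I_j$ has length $\delta_j$ and is centered in a longest component of $(0,1)\setminus\bigcup_{3\le i<j}\overline{I_i}$. That component has length at least $0.99/j$, so $I_j$ lies at distance at least $1/(4j)\ge h_j$ from the earlier intervals. Define the comb
$$U:=\big((0,1)\times(-1,0)\big)\ \cup\ \bigcup_{j\ge3}\big(I_j\times[0,h_j)\big).$$
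It is open, bounded and simply connected, and $1\le\operatorname{Leb}(U)\le2$.

We check (5.1), with $c$ denoting absolute constants. If $u$ lies in the square, or if $u$ lies in the $j$th tooth and $R\ge2h_j$, then $B_R(u)$ meets the square in area at least $cR^2\ge c\,m(R)$. If $u$ lies in the $j$th tooth and $R<2h_j$, then $R<s_j$, so $m(R)\le\min\{R,\delta_j\}^2$. Both sides of the tooth have length at least $\delta_j/4$, so $B_R(u)$ meets it in area at least $c\min\{R,\delta_j\}^2$.

Finally, take $S:=I_j\times(h_j/2,h_j)$. Then $\mu(S)\ge\delta_j^2/16\ge\delta_{j+2}$. The set $S^{h_j/2}$ lies in the teeth of index at least $j$, whose total measure is less than $\delta_j$. Hence $R_j+R_{j+1}\ge h_j/2$. It follows that $\sum_jR_j=\infty$, and Theorem 5.1 applies. ∎

### 5.3 Changing the Dependence on the Action

On a regular action space, Theorem 5.1 shows how far the Lipschitz hypothesis can be weakened.

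**Corollary 5.2.** *Suppose that (5.1) holds with $m$ a positive power of $R$, as it does under the uniform cone condition. Then $(U,\mathcal F_\omega)$ passes the entropy test if and only if*
$$\int_0^{1/2}\frac{\omega(R)}{R\ln(1/R)}\,dR<\infty .$$

*Proof.* By (5.1), there is a fixed $k$ such that $R_j\le\delta_{j-k}$ for all large $j$. For a lower bound, let $u_0$ be a Lebesgue density point of $U$. For a suitable constant $C$ and all large $j$, the set $S:=U\cap B_s(u_0)$ with $s=C\delta_j^{2/\ell}$ has measure at least $\delta_j^2$. Also, $\mu(S^R)\le C'(s+R)^\ell$. Hence $R_j\ge(\delta_j/C')^{1/\ell}-s\ge\delta_{j+1}$ for large $j$.

Thus $\sum_j\omega(R_j)$ converges exactly when $\sum_j\omega(\delta_j)$ does. The substitution $R=\exp(-2^z)$ turns this into the stated integral condition. ∎

In particular, Theorem 4.1 applies on $U=[0,1]$ with a drift that is uniformly continuous in the action. Our last result shows that a drift that is affine in the action can also produce a suboptimal attractor. The arrangement of spikes below follows the use of regular polygons by Bolte, Daniilidis, Ley and Mazet [3], who construct nested convex sets whose successive Hausdorff distances are not summable.

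**Proposition 5.1.** *Let $U$ be bounded, and let $\mathcal F$ be the space of affine functions on $U$ with the supremum norm. If $\ell=1$, the entropy test holds. If $\ell=2$, it fails for some star-shaped open set $U$.*

*Proof.* Let $\ell=1$ and $\iota(u):=u$. An affine function of norm at most $t$ has slope at most $Ct$ in absolute value, and adding a constant does not change $\operatorname{Ent}$. By Lemma 2.1(i), $\mathcal E(t)\le\operatorname{Ent}(Ct\iota)+\operatorname{Ent}(-Ct\iota)$, and (2.3) follows from the same lemma.

Let $\ell=2$, and put $a_n:=2-1/n$. For $n\ge2$, call the $n$ unit vectors at angles $2\pi i/n$, $0\le i<n$, *generation $n$*. List all these vectors, generation by generation, as $\xi_1,\xi_2,\dots$, and let $n_k$ be the generation of $\xi_k$. Since $k\ge n_k-1$, we have $\delta_k\le1/n_k$ and $n_k^2\delta_k\to0$. Let $T_k$ be the open sector with vertex $0$, axis $\xi_k$, radius $a_{n_k}$ and half-angle $\delta_k$. The set
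$$U:=B_1(0)\cup\bigcup_kT_k$$
is open, star-shaped and contained in $B_2(0)$.

Fix a large $k$, write $n=n_k$, and define
$$f_k(u):=2^{k+2}n^2\big(\xi_k\cdot u-a_n+n^{-2}\big).$$
On the unit disc and on sectors of earlier generations, $\xi_k\cdot u\le a_{n-1}\le a_n-n^{-2}$. On the other sectors of generation $n$, $\xi_k\cdot u\le a_n\cos(\pi/n)\le a_n-n^{-2}$. Hence $\{f_k>0\}\subset\bigcup_{i\ge k}T_i$, and $\mu(f_k>0)\le\frac4\pi\sum_{i\ge k}\delta_i\le3\delta_k$.

The tip $\{u\in T_k:|u|>a_n-\frac14n^{-2}\}$ has $\mu$-measure at least $\delta_k/(8\pi n^2)\ge\delta_k^2$. On it, $\xi_k\cdot u\ge a_n-\frac14n^{-2}-\delta_k^2\ge a_n-\frac12n^{-2}$, so $f_k\ge2^{k+1}$.

Since $\|f_k\|_\infty\le2^{k+4}n^2$, Lemma 5.1 bounds the integral in (2.3) from below by a positive multiple of a tail of the series
$$\sum_kn_k^{-2}=\sum_{n\ge2}\frac1n=\infty .\qquad∎$$
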